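# The Dishonesty Limit of Minimal Peer Prediction in Open Polls

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider polls on a single unverifiable question in which earlier answers are public and Bayesian agents learn from them. If the mechanism neither knows the agents' prior nor asks about it, some dishonest reports are unavoidable. We determine how many. For $n$ agents, $m$ possible answers, and priors whose density is bounded above and below, the number is
$$\Theta\!\left(\frac{(\log n)^{m+1}}{(\log\log n)^{m-2}}\right),$$
which is $\Theta(\log^3 n)$ for a yes/no question. The upper bound is attained by a version of the peer truth serum that is given no information about the prior. The lower bound holds for arbitrary payments within each round, in every strict equilibrium, and for priors arbitrarily close to uniform. For priors with two atoms the number can be linear.

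## Introduction

Review sites and online polls collect answers that cannot be checked, and they show these answers to later participants. Peer prediction rewards such answers by comparing them with one another. It relies on the fact that an agent's own observation changes what she expects her peers to say. In an open poll this effect fades: after $t$ public answers, one private observation moves her expectation by about $1/t$. Payments that separate the possible observations must be tuned to the agents' current belief with the same precision.

A designer who knows the common prior can do this (Miller, Resnick, and Zeckhauser 2005). Otherwise she can ask for predictions as well as answers (Prelec 2004), or use many similar tasks (Dasgupta and Ghosh 2013; Kamble et al. 2015). A *minimal* mechanism for a single task has neither option, and cannot be strictly truthful for all priors (Radanovic and Faltings 2013).

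Two lines of work ask how much honesty survives this impossibility. Jurca and Faltings (2008) and Faltings, Jurca, and Radanovic (2017) study open polls. Under conditions on how beliefs follow the published histogram, they show that the histogram converges to the true distribution. Convergence does not say how many individual reports are false. Radanovic and Faltings (2018), whose paper is our starting point, propose counting these reports, and call the least possible count the *dishonesty limit*. They state that it is $\Theta(\log n)$ for agents who do not learn from one another. Their mechanism runs a bandit algorithm on a finite menu of payments that is assumed to contain a truthful one. When agents learn, the set of truthful payments keeps shrinking and moving, so a fixed menu no longer suffices.

Other sequential mechanisms address different problems. Liu and Chen (2017) and Han et al. (2025) learn payments from a stream of new tasks. Srinivasan, Karger, and Chen (2023) treat a single question but elicit probabilities. Brandl, Huang, and Jain (2026) use transfers to keep social learning informative, with a planner who knows the information structure.

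**Contributions.** We find the exact order of the dishonesty limit in open polls, for every number of answers. We know of no earlier polylogarithmic upper bound or superlogarithmic lower bound for this problem. Our mechanism needs no menu and no bound on the prior. It copes with the fact that agents know which earlier reports were uninformative while the mechanism does not. Our lower bound is proved directly and does not use bandit lower bounds. It applies even to agents who coordinate their lies in order to tell the mechanism what they believe.

The main theorems are proved in the text, and the supporting statements in the attachment.

## Formal Setting

Signals take values in $\{0,\dots,m-1\}$, where $m\ge2$, and we put $d=m-1$. The state $\omega$ is a point of the probability simplex $\mathcal P$. Given $\omega$, the signals $X_1,\dots,X_n$ are independent with $\Pr(X_i=x\mid\omega)=\omega_x$.

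The agents share a prior with density $\rho$ on $\mathcal P$. For $B>1$, let $\mathcal D_B$ be the set of densities with $\sup\rho\le B\inf\rho$. We measure performance on fully mixed states. Fix $0<\kappa<1/m$ and let $K=\{\omega:\min_x\omega_x\ge\kappa\}$.

Agents arrive in rounds of a fixed size $k\ge2$, and each participates once. Before a round, the mechanism $\mathcal M$ announces how each of its agents will be paid as a function of the round's $k$ reports. The announcement may depend on earlier reports and on a random seed, but not on $\rho$. The agents see all announcements so far and all earlier reports. They then simultaneously submit reports $Y_i\in\{0,\dots,m-1\}$.

Rounds and round-by-round payments are as in Radanovic and Faltings (2018). We depart from that model by making reports public and the prior full-dimensional, and we set its noise parameter to zero.

A count vector $a\in\mathbb Z_{\ge0}^m$ has total $|a|$ and least entry $a_{\min}$. We write $\theta^a=\prod_x\theta_x^{a_x}$ and $\theta(S)=\sum_{x\in S}\theta_x$. Unless stated otherwise, positive constants $c,C$ depend only on $m,k,B,\kappa$ and may change from line to line.

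**Solution concept.** A strategy profile is a *strict equilibrium* if, at every history that can occur and for every signal, each agent's report is her unique best response under her Bayesian belief. Such profiles are pure. Strictness excludes flat payments, under which any report is optimal.

A round *succeeds* if all its agents use the truthful strategy, and *fails* otherwise. A failed round contains at most $k$ dishonest reports. Given $\omega\in K$ and the past, it contains at least $\kappa$ in expectation.

**Definition 1.** The dishonesty limit of open polls is
$$DL(n)=\inf_{\mathcal M}\ \sup_{\rho\in\mathcal D_B}\ \inf_{\text{strict equilibria}}\ \mathbb E\big[\#\{i\le n:Y_i\ne X_i\}\ \big|\ \omega\in K\big],$$
where an empty infimum is $\infty$.

We use the abbreviations
$$H(N)=\frac{(\log N)^m}{(\log\log N)^{m-2}},\qquad \Lambda(n)=H(n)\log n .$$

## Our Approach

We use the peer truth serum, PTS (Jurca and Faltings 2011; Faltings, Jurca, and Radanovic 2017). A *price* is a vector $p\in\mathbb R^d$, extended by $p_0=0$. It defines a distribution $P(x)\propto e^{p_x}$. An agent who reports $x$ receives $1/P(x)$ if the cyclically next agent of her round also reports $x$, and receives nothing otherwise.

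Reporting one common value regardless of signals is a strict equilibrium of every such round. Call a profile *sincere* if a round is truthful whenever truthfulness is a strict equilibrium of that round, and otherwise all its agents report one common value. This value may be any function of the public history. Every sincere profile is a strict equilibrium.

### A Moving Phase Transition

In a sincere profile, failed rounds carry no information about $\omega$. The public belief is therefore proportional to $\theta^a\rho(\theta)$, where the *tally* $a$ counts the signals of the successful rounds. Put
$$Z(a)=\int\theta^a\rho(\theta)\,d\theta,\qquad T_{xy}(a)=\log\frac{Z(a+2e_x)}{Z(a+e_x+e_y)} .$$
Truthfulness is strict when $\Pr(x\mid x)/P(x)>\Pr(y\mid x)/P(y)$ for all $x\neq y$. So a round succeeds exactly when its price lies in the *window*
$$W(a)=\{p:\ p_x-p_y<T_{xy}(a)\text{ for all }x\ne y\}.$$
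For $m=2$ and the uniform prior, the window is
$$\frac{a_1+1}{|a|+3}<P(1)<\frac{a_1+2}{|a|+3}.$$
Other priors give windows of comparable width in other places.

The mechanism knows neither $T$ nor $a$. Following Radanovic and Faltings (2018), it uses disagreement as feedback. A round whose reports are not all equal has certainly succeeded, whereas a unanimous round is ambiguous.

The bound $\Lambda(n)$ is a product of three factors. The poll doubles in size $\log n$ times. During one doubling, the motion of the window depends on about $\log n\,(\log n/\log\log n)^{m-2}$ linear functionals of the prior. Each functional is needed to about $\log n$ bits. We show that a bit costs a constant number of lies.

### Mechanism: Tracking PTS (TrackPTS)

For $N=1,2,4,\dots$, *epoch* $N$ begins after the $N$-th disagreement and ends with the $2N$-th. It uses the grid $\Gamma=\delta+N^{-2}\mathbb Z^d$, where $\delta$ is drawn uniformly from $[0,1]^d$. Within an epoch the mechanism combines weighted majority (Littlestone and Warmuth 1994) with a search scheduled in the manner of Levin (1973).

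**Hypotheses.** For positive integers $Q,R$ and a nonzero count vector $b$, define the box
$$\mathcal A=\Big\{a:\ N\le|a|\le QN,\quad a_{\min}\ge\frac{|a|}{Q},\quad \Big\|\frac a{|a|}-\frac b{|b|}\Big\|_\infty\le \frac R{\sqrt N}\Big\}.$$
Let $\mathcal T(N,Q,R,b)$ be a smallest set of tables $(T'_{xy}(a))_{a\in\mathcal A}$ such that the table of every prior in $\mathcal D_Q$ is within $N^{-9m}$ of one of them, entry by entry. It is finite, because $\mathcal A$ is finite and each entry is bounded over $\mathcal D_Q$.

A *hypothesis* consists of a triple $(Q,R,b)$ with $Q,R\le N$ and $|b|\le N^2$, and a table $T'\in\mathcal T(N,Q,R,b)$. Its initial weight is its probability when first the triple and then the table are drawn uniformly. It keeps its own tally, initially $b$. It *approves* $p$ if its tally $a$ lies in its box and $p_x-p_y<T'_{xy}(a)$ for all $x\ne y$.

**Search.** Let $p^1,p^2,\dots$ be the prices posted before the search, latest first, continued by zeros. Go through the pairs $(\ell,r)$ of powers of two in increasing order of $\ell r^{2d+2}$. For each pair, make $r$ passes. A pass posts, one per round, all points of $\delta+(rN)^{-1}\mathbb Z^d$ within sup-distance $r/N$ of one of $p^1,\dots,p^\ell$. The search stops at the first disagreement.

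**Algorithm 1 (TrackPTS).** Obtain a first disagreement by a search with $N=1$ and $\delta=0$. At the start of each epoch, draw $\delta$, initialize the hypotheses, and set $\beta=\frac18\min_xP(x)$ for the last posted price. Then repeat the following until the epoch ends.

1. Make a *tracking round* if fewer than $N$ rounds have passed since the last disagreement and some $p\in\Gamma$ is approved by more than half of the current weight. In it, post such a $p$.
2. Otherwise, run a search.

After every round, including those of a search, update the hypotheses:

- Those that approved the price add the reports to their tallies.
- If the reports disagree, those that did not approve get weight zero.
- If the reports are unanimous, the weights of those that approved are multiplied by $1-\beta$.

The algorithm uses only $m$ and $k$.

## Analysis

We first bound the cost of an epoch. We then show that the successful rounds of any mechanism impose many independent linear constraints on the prior.

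### Geometry of the Window

Define the price $z(a)$ by $z_x(a)=\frac12\log\big(Z(a+2e_x)/Z(a+2e_0)\big)$. This is the square-root rule of Kamble et al. (2015), applied to the current belief.

**Lemma 1.** *For $\rho\in\mathcal D_B$, the following hold in the sup norm.*

1. *$W(a)$ contains the ball of radius $c/(|a|+1)$ around $z(a)$, and lies in the ball of radius $C/(a_{\min}+1)$ around it.*
2. *$\|z(a+e_x)-z(a)\|\le C/(a_{\min}+1)$.*
3. *$\big|z_x(a)-\log\frac{a_x+1}{a_0+1}\big|\le C/\sqrt{a_{\min}+1}$.*

### The Cost of an Epoch

Although $\rho$ need not be continuous, few tables are needed. The proof refines the polynomial approximation method used for normal mixtures by Ghosal and van der Vaart (2001).

**Lemma 2.** *If $N$ is large in terms of $Q$, then $\log|\mathcal T(N,Q,R,b)|\le C_QR^dH(N)$.*

A search costs only linearly in the time since the last success, even though each of its own successes moves the window.

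**Lemma 3.** *Let $p^{\ell_0}$ be the price of the last success before a search, and let $g\ge1$. Suppose that the tally at which this price was posted, and all later tallies before the search's $g$-th success, satisfy $a_{\min}+1\ge N/\chi$ and $|a|+1\le\chi N$. Then within $C\ell_0(\chi g)^{2d+2}$ rounds the search ends or has its $g$-th success. Until then it uses only $r\le C\chi g\,\ell_0^{1/4}$.*

**Proposition 1.** *For $\rho\in\mathcal D_B$, any sincere profile and any $\omega\in K$, the expected number of failed rounds in epoch $N\ge16$, given $\omega$, is at most $CH(N)$. The expected number before epoch 16 is at most $C$.*

### Constraints Imposed by Truthful Rounds

Now consider any mechanism, and fix $\omega\in K$. Choose affine coordinates $u\in\mathbb R^d$ on $\mathcal P$ with $|u|^2=\sum_x(\theta_x-\omega_x)^2/\omega_x$. Let $J$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree below $k$. For such a polynomial $G$, let $\|G\|$ be the Euclidean norm of its coefficients, and put
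$$f_{s,a,G}(u)=s^{d/4}\,G(\sqrt s\,u)\,\theta^a/\omega^a$$
on $\mathcal P$, and zero elsewhere. Call $a$ *typical at scale $s$* if $s\le|a|\le2s$ and $\|a-|a|\omega\|_\infty\le10\sqrt{ms}$.

The *gain* of a round is the extra payment its first agent expects in state $\theta$ from reporting $0$ rather than $1$, against truthful peers. It is a polynomial in $\theta$ of degree below $k$, determined by the announcement.

**Lemma 4.** *Let $s$ be large. Suppose that at most $F_0\le s^{1/4}$ rounds fail in a play of a strict equilibrium. Suppose also that the counts $a$ of the first $t\le n/2$ signals are typical at scale $s$, where $k$ divides $t$. Then one of the next $F_0+1$ rounds has a nonzero gain $G(\sqrt s\,u)$ with*
$$\Big|\int f_{s,a,G}\,\rho\,du\Big|\le C(F_0+1)\,s^{-d/4-1/2}\,\|G\|\sup\rho .$$

For a small constant $c_*>0$, set
$$L=\lfloor c_*\log n\rfloor,\quad D=\lfloor L/\log L\rfloor,\quad M=L^2D^{d-1},\quad M_0=\lfloor M/(4J)\rfloor .$$
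For each integer $\nu\ge1$, partition the space of $(\theta_1,\dots,\theta_d)$ into *level-$\nu$ cubes* of side $2^{-\nu(1/2+1/(2d))}$. Let $\Pi$ be the orthogonal projection in $L^2(du)$ onto functions that are constant on the cubes of level $\lceil\log_2n\rceil$.

**Definition 2.** Given scales $s^1,\dots,s^M$ and a constant $A$, count vectors $a^1,\dots,a^M$ are *rich* if there is a set $I$ of $M_0$ indices such that, for every $i\in I$, the vector $a^i$ is typical at scale $s^i$ and
$$\operatorname{dist}\big(\Pi f_{s^i,a^i,G},\,V_i\big)\ge e^{-AL}\|G\|\quad\text{for all }G.$$
Here $V_i$ is the span of all $\Pi f_{s^j,a^j,G'}$ with $j\in I$ and $j<i$.

**Proposition 2.** *There is a constant $A$ such that the following holds for every sufficiently small $c_*$ and all large $n$. For each $\omega\in K$ there are scales $s^i\in[ne^{-L}/4,\,n/4]$ and times $t^i\le n/2$, divisible by $k$, at which the signal counts are rich with probability at least $0.9$.*

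### Main Results

**Theorem 1.** *For every $\rho\in\mathcal D_B$, every sincere profile of TrackPTS and every $\omega\in K$, the expected number of dishonest reports among the first $n$, given $\omega$, is $O(\Lambda(n))$. The constant depends only on $m,k,B,\kappa$.*

*Proof.* The first $n$ agents meet only epochs with $N\le n$. Sum Proposition 1 over these $O(\log n)$ epochs and multiply by $k$. ∎

**Theorem 2.** *For every $B>1$ and every sequence of mechanisms, one for each $n$, there is a single prior $\rho\in\mathcal D_B$ with the following property. For all large $n$, every strict equilibrium has at least $c\Lambda(n)$ dishonest reports in expectation given $\omega\in K$.*

*Proof.* We construct a random prior, show that a given report sequence is compatible with very few of its realizations, and then change measure.

*The prior.* Take independent standard normal variables $\xi_E$, one for each cube $E$ of each level. On $\mathcal P$, put
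$$\rho_\xi=1+\eta\sum_{\nu\ge1}\nu^{-3}\sum_{E\text{ of level }\nu}\xi_E\mathbf 1_E .$$
Only $2^{O(\nu)}$ cubes of level $\nu$ meet $\mathcal P$, so the largest $|\xi_E|$ among them has expectation $O(\sqrt\nu)$. The series therefore converges uniformly almost surely. For a small constant $\eta$, with positive probability $\frac12\le\rho_\xi\le2$ and the normalization of $\rho_\xi$ lies in $\mathcal D_B$. Call such $\xi$ *admissible*.

*Compatibility.* Let $F_0=\lfloor M_0\log n/(9k\log(1/\kappa))\rfloor$, which is of order $\Lambda(n)$. Fix $\omega$, the seed, and a sequence $y$ of $n$ reports. A *witness* consists of:

- rich vectors $a^1,\dots,a^M$, with each $a^i$ within $kF_0$ in every coordinate of the counts of the first $t^i$ reports;
- a set $I$ as in Definition 2;
- for each $i\in I$, one of the $F_0+1$ rounds after time $t^i$ whose gain is nonzero. We scale this gain to $G_i(\sqrt{s^i}\,u)$ with $\|G_i\|=1$.

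There are at most $\exp(CM\log\log n)$ witnesses, and they do not depend on $\xi$. Call $\xi$ *compatible* with $y$ if some witness satisfies
$$\Big|\int f_{s^i,a^i,G_i}\,\rho_\xi\,du\Big|\le n^{-d/4-0.45}\quad\text{for all }i\in I.\tag{1}$$

Fix a witness and condition on all levels except $\lceil\log_2n\rceil$. The integrals in (1) are then jointly normal. Their covariance is $\gamma^2$ times the Gram matrix of the functions $\Pi f_{s^i,a^i,G_i}$. Here $\gamma$ is $\eta\nu^{-3}$ times the square root of the volume of a cube, so $\gamma\ge c\,n^{-d/4-1/4}/\log^3n$.

By richness, each integral has standard deviation at least $\gamma e^{-AL}$ given the earlier ones. If $c_*$ is small, it satisfies (1) with conditional probability at most $n^{-1/6}$. A union bound over witnesses gives, for large $n$,
$$\Pr_\xi(\xi\text{ is compatible with }y)\le n^{-M_0/7}.$$

Let $\psi_n(\xi)$ be the probability that $\xi$ is compatible with $y$ when $\omega$ is uniform on $K$, the seed is random, and $y$ is an independent sample from $\omega$. Then $\mathbb E\psi_n\le n^{-M_0/7}$. By Markov's inequality and Borel–Cantelli, almost every $\xi$ has $\psi_n(\xi)\le n^{-M_0/8}$ for all large $n$. Fix an admissible $\xi$ with this property. This choice involves no equilibrium.

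*Change of measure.* Consider any strict equilibrium for this prior. Suppose that at most $F_0$ rounds fail and the signal counts are rich. By Lemma 4, and since $c_*$ is small, $\xi$ is compatible with the reports.

Given $\omega$ and the seed, a report sequence $y$ with at most $F_0$ failed rounds has equilibrium probability at most
$$\kappa^{-kF_0}\prod_i\omega_{y_i},$$
because reports in successful rounds are independent draws from $\omega$. Hence, for $\omega$ uniform on $K$,
$$\Pr(\text{at most }F_0\text{ rounds fail})\le0.1+\kappa^{-kF_0}\psi_n(\xi)\le0.1+n^{-M_0/72}\le0.2 .$$
The prior conditioned on $K$ is at least $1/B$ times the uniform law on $K$. The expected number of dishonest reports is therefore at least $0.8\,\kappa F_0/B$. ∎

The last step says that a failed round conveys only $O(1)$ bits, even through its timing. This is the idea of capacity per unit cost (Verdú 1990).

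Since sincere profiles are strict equilibria, Theorems 1 and 2 give our main result.

**Theorem 3.** *For all $m,k\ge2$, $B>1$ and $0<\kappa<1/m$,*
$$DL(n)=\Theta\!\left(\frac{(\log n)^{m+1}}{(\log\log n)^{m-2}}\right).$$

**Importance of the results.** A poll can publish every answer, ask nothing else, know nothing about the prior, and still give all but polylogarithmically many agents a strict incentive to be honest. The histogram of reports is then within $O(\Lambda(n)/n)$ of the histogram of signals in expectation, far below the sampling error. Approximate knowledge does not reduce the order of the cost. A designer who knows the density exactly needs no lies, while one who knows it to within one percent needs $\Omega(\Lambda(n))$.

## Additional Considerations

**Priors with atoms.** Some regularity of the prior is necessary, because beliefs over finitely many states converge exponentially fast.

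**Proposition 3.** *Let $m=2$. For every mechanism and all large $n$, there is a prior with two atoms under which every strict equilibrium has $\Omega(n)$ dishonest reports in expectation.*

**Other behavior in failed rounds.** Radanovic and Faltings (2018) allow any non-surjective equilibrium strategy in a failed round. For $m=2$ these are exactly our constant reports.

For larger $m$, constant reports are generically the only symmetric pure alternative late in the poll. Suppose the belief concentrates at $\omega$, the distribution $P$ tends to $\omega$, and a reporting map $\pi$ remains an equilibrium. Any two used reports $y,y'$ must have equal limiting payoffs, so
$$\omega(\pi^{-1}y)\,\omega_{y'}=\omega(\pi^{-1}y')\,\omega_y .$$
For $y\neq y'$, unique factorization shows that this is an identity in $\omega$ only if $\pi^{-1}y=\{y\}$ and $\pi^{-1}y'=\{y'\}$. So for almost every $\omega$, the map $\pi$ is constant or truthful.

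## Conclusion

The dishonesty limit of an open poll is governed by the number of bits of the prior that affect the agents' beliefs along the way. A mechanism must obtain a constant fraction of these bits through lies, and disagreement alone lets it obtain enough of them.

Several questions remain. TrackPTS is not computationally efficient, and its analysis assumes noiseless reports. As with PTS, uninformative equilibria exist, and the gain from honesty shrinks as the poll grows. The lower bound also leaves out payments that depend on later rounds.

## ATTACHMENT: The Dishonesty Limit of Minimal Peer Prediction in Open Polls

### Proof of Lemma 1

Put $\alpha_x=a_x+1$ and $\bar\theta_x=\alpha_x/|\alpha|$. Expectations refer to the belief at tally $a$. Its density relative to the Dirichlet law with parameter $\alpha$ lies in $[1/B,B]$. Hence
$$\mathbb E(\theta_x-\bar\theta_x)^2\le B\bar\theta_x^2/\alpha_x,\qquad \bar\theta_x/B\le\mathbb E\theta_x\le B\bar\theta_x .$$
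So $\sqrt{\mathbb E\theta_x^2}/\bar\theta_x$ is at least $1/B$ and is within $\sqrt{B/\alpha_x}$ of $1$. This proves (3).

The second difference of $\log Z$ in the directions $e_x,e_y$ is the logarithm of $\mathbb E\theta_x\theta_y/(\mathbb E\theta_x\,\mathbb E\theta_y)$. This ratio is at least $1/(2B^3)$, and by Cauchy–Schwarz it is within $B^3/(a_{\min}+1)$ of $1$. All second differences are thus $O(1/(a_{\min}+1))$. Each coordinate of $z(a+e_x)-z(a)$ is half of a signed sum of four of them, which proves (2).

Write $T_{xy}=z_x-z_y+g_{xy}$, where
$$g_{xy}=\tfrac12\log\frac{\mathbb E\theta_x^2\ \mathbb E\theta_y^2}{(\mathbb E\theta_x\theta_y)^2}.$$
Then $p\in W(a)$ exactly when $|(p-z)_x-(p-z)_y|<g_{xy}$ for all $x\neq y$. The bound on second differences gives $g_{xy}\le C/(a_{\min}+1)$. Comparison with the Dirichlet law gives
$$2g_{xy}\ge1-e^{-2g_{xy}}=\min_\lambda\frac{\mathbb E(\theta_x-\lambda\theta_y)^2}{\mathbb E\theta_x^2}\ge\frac1{B^2}\Big(1-\frac{\alpha_x\alpha_y}{(\alpha_x+1)(\alpha_y+1)}\Big)\ge\frac{c}{|a|+1}.$$
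These two bounds prove (1). ∎

### Proof of Lemma 2

In this proof constants may depend on $Q$, and $L=\log N$, $D=L/\log L$, $A=10m$.

Split the box into $O(R^d)$ pieces, on each of which $a/|a|$ is within $1/\sqrt N$ of a point $\theta^\circ$ with $\min_x\theta^\circ_x\ge1/Q$. Tables for the pieces can be concatenated, so it suffices to find $e^{CH(N)}$ tables for one piece. Enlarge the piece to include all vectors $a+e_x+e_y$.

Use the coordinates $\eta_x=\log(\theta_x/\theta_0)-\log(\theta^\circ_x/\theta^\circ_0)$. The function
$$\psi(\eta)=\log\sum_x\theta^\circ_xe^{\eta_x}-\sum_x\theta^\circ_x\eta_x$$
is analytic and convex, and vanishes at $0$ together with its gradient. Its Hessian $\Sigma$ at $0$ is uniformly positive definite. With $v=\sqrt N\,\Sigma^{1/2}\eta$, the likelihood $\lambda_a=\theta^a/(\theta^\circ)^a$ satisfies
$$\log\lambda_a=(a-|a|\theta^\circ)\cdot\eta-|a|\psi(\eta)=w\cdot v-\sigma|v|^2/2-\sigma\varepsilon(v).$$
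Here $|w|\le C$, $\sigma=|a|/N\in[1,C]$, and $\varepsilon(v)=N\psi-|v|^2/2=O(|v|^3/\sqrt N)$.

For a large constant $C_1$ we have $\lambda_a\le N^{-A}$ on the sphere $|v|=C_1\sqrt L$. The same holds outside it, since $\log\lambda_a$ is concave and vanishes at $0$. Inside the sphere, $\lambda_a$ is a product of three factors, each at most $N$. We approximate each within $N^{-A-3}$.

- For $e^{w\cdot v}$, the Taylor remainder of order $j$ is $O((C\sqrt L/j)^j)$. Degree $O(D)$ suffices.
- For $e^{-\sigma|v|^2/2}$, a Taylor polynomial of degree $O(L)$ in $|v|^2$ suffices.
- For $e^{-\sigma\varepsilon(v)}$, a polynomial of bounded degree suffices. Indeed, the Taylor remainder of $\varepsilon$ of order $j$ is $O_j(N(L/N)^{j/2})$, and $|\varepsilon|\le N^{-1/3}$, so both series can be cut after boundedly many terms.

Thus every $\lambda_a$ is uniformly within $N^{-A}$ of a function $\tilde\lambda_a$ that vanishes outside the ball and is a combination of the terms $|v|^{2j}v^\alpha$ inside it, with $j\le CL$ and $|\alpha|\le CD$. Substituting $v_1^2=|v|^2-v_2^2-\dots-v_d^2$, we may also require $\alpha_1\le1$. So all $\tilde\lambda_a$ lie in one space of dimension $O(LD^{d-1})$.

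As $\rho$ varies, the vectors $(\int\tilde\lambda_a\rho)_a$ lie in a linear space of at most this dimension and have sup norm at most $C$. By the volume bound, some $\exp(O(L^2D^{d-1}))=e^{O(H(N))}$ of them form an $N^{-A}$-net of the rest.

Finally, $\int\lambda_a\rho\ge cN^{-d/2}$, because $\lambda_a\ge c$ for $|v|\le1$. The priors in the net therefore approximate every $\log Z(a)$ within $CN^{d/2-A}$, and every $T_{xy}(a)$ within $N^{-9m}$. ∎

### Proof of Lemma 3

Before the $g$-th success, the tally has grown by at most $kg$ signals since $p^{\ell_0}$ was posted. By Lemma 1, the current window lies within $Cg\chi/N$ of $p^{\ell_0}$ and contains a ball of radius $c/(\chi N)$.

Take the least powers of two with $\ell\ge\ell_0$ and $r\ge C'\chi g$, for a large constant $C'$. At the start of a pass for $(\ell,r)$, the current window contains a point of that pass. The window stays fixed until a success occurs, so the pass contains a success. Since $\chi\ge1$, we have $r\ge g$, and this pair completes the task.

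Put $X=\ell r^{2d+2}$. A pair $(\ell',r')$ takes at most $3^d\ell'r'^{\,2d+1}$ rounds. Summing first over $\ell'$, the pairs with $\ell'r'^{\,2d+2}\le X$ take at most $3^d\sum_{r'}2X/r'\le4\cdot3^dX$ rounds. They all have $r'\le X^{1/(2d+2)}\le C\chi g\,\ell_0^{1/4}$. ∎

### Proof of Proposition 1

Condition on $\omega$ and let the poll run forever. We may draw independent blocks $S_1,S_2,\dots$ of $k$ signals in advance and give $S_i$ to the $i$-th successful round. A block shows disagreement with probability $q=1-\sum_x\omega_x^k\ge\min_x\omega_x$. Among the tallies of epoch $N$ we include the one just before the $N$-th disagreement.

*A crude bound.* Let $\chi$ be the least number for which all tallies of the epoch satisfy the inequalities of Lemma 3. These tallies contain the first $N-1$ blocks and nothing beyond the $2N$-th disagreement. Binomial tail bounds therefore show that each moment of $\chi$ is bounded uniformly in $N$.

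Between two disagreements there are at most $N$ tracking rounds and one search, with $\ell_0\le N+1$ and at most $\chi N$ successes. By Lemma 3 the epoch has at most $CN^{2d+4}\chi^{4d+4}$ rounds. Its length thus has second moment $O(N^{4m+4})$, which settles all bounded $N$.

The proof of Lemma 3 also applies to the initial search, with $\ell_0=1$ and $\chi=kg+1$, since $\|z(0)\|\le C$. The number $g$ of successes up to the first disagreement is geometric, so this search has bounded expected length. From now on $N$ is large.

*Stopping.* Let $Q=\lceil\max(B,4k/\kappa)\rceil$. We stop counting at the end of the epoch, or as soon as one of the following occurs.

- (a) Some $p\in\Gamma$, $|a|\le N^2$ and $x\ne y$ have $|p_x-p_y-T_{xy}(a)|\le N^{-9m}$.
- (b) A tally of the epoch has $|a|>QN$ or $\|a/|a|-\omega\|_\infty>\kappa/4$.
- (c) At least $\sqrt N$ consecutive successes of the epoch are unanimous.

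Stopping can occur only at the start or just after a success. Since $\delta_x-\delta_y$ is uniform modulo $1$ (with $\delta_0=0$), event (a) has probability $O(N^{2m+2-9m})$. Events (b) and (c) have probability $O(e^{-c\sqrt N})$. By Cauchy–Schwarz, the expected number of uncounted rounds is $O(N^{(6-3m)/2})=O(1)$.

Before stopping, Lemma 3 applies with $\chi=2Q$ and $g\le\sqrt N+1$. Searches therefore use only $r\le CN^{3/4}\le N$, so all posted prices lie in $\Gamma$. The number of counted rounds is also bounded deterministically.

Unless we stop at once, Lemma 1 shows that the distribution $P$ defining $\beta$ is within $\kappa/2$ of $\omega$. Hence $\beta\ge\kappa/16$ and $\beta/(1-\beta)\le q/5$.

*A correct hypothesis.* Let $b$ be the tally at the start of the epoch. Let $R$ be the least positive integer such that the frequencies in $S_1,\dots,S_i$ are within $R/(2\sqrt N)$ of $\omega$ whenever $N\le ki\le QN$. Then $R\le N$, and Hoeffding's maximal inequality gives $\Pr(R>r)\le Ce^{-cr^2}$.

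Before stopping, all tallies lie in the box of $(Q,R,b)$. Since (a) has not occurred, some hypothesis $h^*$ with this triple approves exactly the successful prices and, by induction, keeps the true tally. By Lemma 2, its initial weight $w^*$ satisfies
$$\mathbb E\log(1/w^*)\le CH(N).$$
(Put $w^*=1$ if we stop at once.) The identity of $h^*$ depends on future signals, so we use it only in pathwise bounds.

*The potential.* Let $\Phi$ be the total weight divided by $(1-\beta)^U$, where $U$ is the number of unanimous successes so far in the epoch. Initially $\Phi=1$, and $h^*$ ensures $\Phi\ge w^*$ up to stopping.

Let $\mu$ be the fraction of weight approving the current price. Define the *error* of a round as $\mu$ if it fails and $1-\mu$ if it succeeds. A failure changes $\log\Phi$ by $\log(1-\beta\mu)\le-\beta\mu$. For a success, the expected change given the past is
$$q\log\mu+(1-q)\log\frac{1-\beta\mu}{1-\beta}\le-\Big(q-\frac\beta{1-\beta}\Big)(1-\mu)\le-\beta(1-\mu).$$
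By optional stopping,
$$\mathbb E\sum\text{error}\le\beta_{\min}^{-1}\,\mathbb E\log(1/w^*)\le CH(N),\qquad\beta_{\min}=\kappa/16.\tag{2}$$

*Counting failures.* A failed tracking round has error above $1/2$. By (2), there are $O(H(N))$ of them in expectation.

A search triggered by $N$ unanimous rounds follows $N$ tracking rounds of its own. There are at most $QN$ successes, so the expected number of these searches is $O(1)$.

Now consider a search triggered because no grid price has a majority, and let $w$ be the total weight at its start. We claim that its errors up to and including its first success sum to at least $1/8$.

Suppose the errors of the failures before that success sum to less than $1/8$. The hypotheses that approved any of these failures then had total weight below $w/8$ at the start of the search. All other hypotheses retain their weights and tallies. At the start, weight at least $w/2$ disapproved the price of the first success. Weight at least $3w/8$ still does when it is posted, so that round has error at least $3/8$. This proves the claim. By (2), the expected number of searches is $O(H(N))$.

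Given the past, the number $g$ of blocks up to the next disagreement is geometric with parameter $q$. By Lemma 3, a search has expected counted length at most $C\ell_0$. The $\ell_0-1$ rounds just before it are failed tracking rounds, and these are disjoint for different searches. The expected total length of the searches is therefore $O(H(N))$. ∎

### Proof of Lemma 4

Take the first successful round after time $t$, which is among the next $F_0+1$. For each earlier agent $j$, let $S_j\ni X_j$ be the set of signals that her strategy maps to her report. The belief of the round's first agent, given signal $x$, is proportional to $\rho\lambda_x$, where
$$\lambda_x(\theta)=\frac{\theta_x}{\omega_x}\prod_j\frac{\theta(S_j)}{\omega(S_j)} .$$
Write $v=\sqrt s\,u$. Strict truthfulness gives
$$\int G(v)\lambda_0\rho\,du>0>\int G(v)\lambda_1\rho\,du,\tag{3}$$
so $G\ne0$.

Let $a'$ count the signals of the successful rounds up to time $t$, and put $\hat\theta=a'/|a'|$. Then $\hat\theta$ is within $C/\sqrt s$ of $\omega$, so Pinsker's inequality gives
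$$\theta^{a'}/\omega^{a'}=\exp\big(|a'|\,\mathrm{KL}(\hat\theta\|\omega)-|a'|\,\mathrm{KL}(\hat\theta\|\theta)\big)\le Ce^{-c|v|^2}.\tag{4}$$

Each of $\lambda_0$, $\lambda_1$ and $\theta^a/\omega^a$ equals $\theta^{a'}/\omega^{a'}$ times at most $kF_0+1$ factors of the form $\theta(S)/\omega(S)=1+O(|v|/\sqrt s)$. Such a product is within $C(F_0+1)s^{-1/2}|v|e^{|v|}$ of $1$.

By (4), each integral in (3), multiplied by $s^{d/4}$, differs from $\int f_{s,a,G}\rho\,du$ by at most $C(F_0+1)s^{-d/4-1/2}\|G\|\sup\rho$. The two integrals have opposite signs, and the claim follows. ∎

### Proof of Proposition 2

We first prove independence for Gaussian likelihoods at a fixed set of reference points. We then use analyticity to transfer it to the points that the poll visits.

**Lemma 5.** *Let $s_j=s_0e^{j/L}$ for $0\le j<L^2$, and let $w_l=(0,l/D)\in\mathbb R^d$ for $l\in\{0,\dots,D-1\}^{d-1}$. For polynomials $G_{j,l}$ of degree below $k$, put*
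$$f(u)=\sum_{j,l}s_j^{d/4}\,G_{j,l}(\sqrt{s_j}\,u)\,\exp\big(-s_j|u|^2/2+\sqrt{s_j}\,w_l\cdot u\big).$$
*Then $\|f\|_2\ge e^{-C_1L}\max_{j,l}\|G_{j,l}\|$ for large $L$, where $C_1$ depends only on $d$ and $k$.*

*Proof.* Rescale $u$ and shift the index $j$ so that the maximum occurs at $j=0$ and $s_0=1$. The least scale $s_*$ then lies in $[e^{-L},1]$.

*Reduction to exponential sums.* Write $u=(u_1,u')$ and $r=|u|^2/2$. Substituting $u_1^2=2r-|u'|^2$ gives $f=f^0+u_1f^1$, where
$$f^e(r,u')=\sum_{j,l}p^e_{j,l}(r,u')\,e^{-s_jr}e^{\sqrt{s_j}\,l\cdot u'/D}$$
and the polynomials $p^e_{j,l}$ have degree below $k$. It suffices to bound the coefficients of each $p^e_{0,l}$ by $e^{CL}\|f\|_2$.

The two parts of $f$ are even and odd in $u_1$, hence orthogonal. On the region $u_1>0$, $u'\in[0,1]^{d-1}$, $r\ge d$, we have $1\le u_1\le\sqrt{2r}$ and $du=dr\,du'/u_1$. Also $r^{-1/2}\ge\sqrt{s_*}\,e^{-s_*r}$. So the function
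$$g(r,u')=f^e(d+r,u')\,e^{-s_*(d+r)/2}$$
has norm at most $e^{CL}\|f\|_2$ in $L^2([0,\infty)\times[0,1]^{d-1})$.

For fixed $u'$ it has the form $\sum_jq_j(r)e^{-\lambda_jr}$, with $\deg q_j<k$ and $\lambda_j=s_j+s_*/2$. Here $\lambda_0\in[1,\frac32]$ and $|\log(\lambda_j/\lambda_0)|\ge2|j|/(3L)$.

*Separating the scales.* We use the classical Blaschke product argument for Müntz systems, with a product estimate like that of Newman (1964). The Laplace transform $\hat g$ in $r$ is rational, vanishes at infinity, and has poles of order at most $k$ at the points $-\lambda_j$. The function
$$\hat g(\zeta)\prod_j\Big(\frac{\zeta+\lambda_j}{\zeta-\lambda_j}\Big)^k$$
has no poles in the left half-plane and has the same modulus as $\hat g$ on the imaginary axis. By Cauchy's formula and Plancherel's theorem, its modulus on the circle $|\zeta+\lambda_0|=1/(10L)$ is at most $C\|g(\cdot,u')\|_2$.

On this circle, $|\zeta+\lambda_j|\ge|\lambda_j-\lambda_0|/2$ for $j\ne0$. Consequently,
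$$\Big|\frac{\zeta-\lambda_j}{\zeta+\lambda_j}\Big|^2=1+\frac{4\lambda_j|\operatorname{Re}\zeta|}{|\zeta+\lambda_j|^2}\le1+\frac{32\lambda_j\lambda_0}{(\lambda_j-\lambda_0)^2}\le1+\frac{72L^2}{j^2}.$$
The factor with $j=0$ is $O(L)$, and
$$\sum_{j\ge1}\log\Big(1+\frac{72L^2}{j^2}\Big)\le\int_0^\infty\log\Big(1+\frac{72L^2}{x^2}\Big)dx=O(L).$$
Hence $|\hat g|\le e^{CL}\|g(\cdot,u')\|_2$ on the circle. The principal part of $\hat g$ at $-\lambda_0$ determines $q_0$, so the coefficients of $q_0$ obey a bound of the same form. This finishes the proof when $d=1$.

*Separating the indices $l$.* Each coefficient of $q_0$ is a function $\sum_lQ_l(u')e^{l\cdot u'/D}$ with $\deg Q_l<k$. We have shown that its norm in $L^2([0,1]^{d-1})$ is at most $e^{CL}\|f\|_2$.

Let $\tau_x$ translate the $x$-th coordinate of $u'$ by $h=1/(2kD)$. For a given $l$, apply the operator
$$\prod_{x=1}^{d-1}\ \prod_{0\le i<D,\ i\ne l_x}(\tau_x-e^{ih/D})^k .$$
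It annihilates all other terms. As a map from $L^2([0,1]^{d-1})$ to $L^2([0,\frac12]^{d-1})$, it has norm at most $C^D$.

On the coefficients of $Q_l$, each linear factor acts as a scalar of modulus at least $h/D$ plus a bounded nilpotent map on a space of bounded dimension. Its inverse therefore has norm at most $D^C$. So the coefficients of $Q_l$ are at most $D^{CD}e^{CL}\|f\|_2$. Since $D\log D\le L$, the lemma follows. ∎

**Lemma 6.** *For all $A_0,b,R>0$ there is $A'$ such that the following holds for large $L$. Let $\Psi$ be holomorphic with $|\Psi|\le e^{A_0L}$ on the disc $|\zeta|\le\sqrt L/2$. Suppose $|\Psi(\zeta^*)|\ge e^{-A_0L}$ for some $|\zeta^*|\le R$. Then the set $\{\zeta\in[-R,R]:|\Psi(\zeta)|<e^{-A'L}\}$ is covered by $L$ intervals of length $L^{-b}$.*

*Proof.* Let $N=\lceil10A_0L/\log L\rceil$, which is at most $L$. Suppose the set contains points $\zeta_1,\dots,\zeta_N$ at mutual distances at least $L^{-b}/2$. The polynomial $p$ interpolating $\Psi$ at these points satisfies
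$$|p(\zeta^*)|\le N(4RL^b)^Ne^{-A'L}<\tfrac12e^{-A_0L}$$
for a large constant $A'$. Hermite's remainder formula gives
$$|\Psi(\zeta^*)-p(\zeta^*)|=\Big|\frac1{2\pi}\oint_{|\zeta|=\sqrt L/2}\frac{\Psi(\zeta)}{\zeta-\zeta^*}\prod_i\frac{\zeta^*-\zeta_i}{\zeta-\zeta_i}\,d\zeta\Big|\le2e^{A_0L}\Big(\frac{8R}{\sqrt L}\Big)^N<\tfrac12e^{-A_0L}.$$
Together these contradict the hypothesis at $\zeta^*$. A maximal separated subset therefore has fewer than $N$ points, and the intervals centered at them cover the set. ∎

We now prove the proposition. All constants below are independent of $c_*$.

*Slots.* Put $s_j=\frac n4e^{j/L-L}$. Cut each interval $[s_j,s_{j+1})$ with $0\le j<L^2$ into $D^{d-1}$ equal *slots*, labeled by $l$. Number the $M$ slots in time order. Slot $i=(j,l)$ has scale $s^i=s_j$, reference vector $w^i=w_l$, and length at least $s^i/L^d$.

Draw the times $t^i$ independently and uniformly from the multiples of $k$ in the second halves of the slots. It suffices to prove the claim for these random times, since some fixed choice then does as well.

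*Gaussian approximation.* In a slot of scale $s$, write $v=\sqrt s\,u$ and
$$\varphi_{\sigma,w,G}(u)=s^{d/4}G(v)\,e^{-\sigma|v|^2/2+w\cdot v}.$$
To counts $a$ with $|a|=t$, assign the coordinates
$$\zeta_0=\sqrt L\,(t/s-1),\qquad\zeta_x=(a_x-t\omega_x)/\sqrt s\quad(1\le x\le d).$$
Put $\sigma=t/s$, and define $w$ by $w\cdot v=\sum_{x=0}^d(a_x-t\omega_x)(\theta_x-\omega_x)/\omega_x$. The map from $(\zeta_1,\dots,\zeta_d)$ to $w$ is linear, and both it and its inverse are bounded.

Let $a$ be typical. For $|v|\le\log n$, Taylor's theorem gives
$$\log(\theta^a/\omega^a)=w\cdot v-\sigma|v|^2/2+O\big((|v|^2+|v|^3)/\sqrt s\big).$$
The argument for (4) bounds the tails. Hence $\|f_{s,a,G}-\varphi_{\sigma,w,G}\|_2\le Cs^{-1/2}\|G\|$.

In the variable $v$, the cubes have diameter $O(n^{-1/(2d)})$. Poincaré's inequality on each cube gives $\|\Pi\varphi-\varphi\|_2\le Cn^{-1/(2d)}\|G\|$. For small $c_*$ we obtain
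$$\|\Pi f_{s,a,G}-\varphi_{\sigma,w,G}\|_2\le n^{-1/(3d)}\|G\|.\tag{5}$$

*Greedy selection.* Go through the slots in order. Add $i$ to $I$ if $|I|<M_0$ and $a^i$ meets the conditions of Definition 2, with $A$ to be fixed below. For every slot $i$, let $V_i$ be the span contributed by the earlier selected slots. All $V_i$ lie in a final space $V$ of dimension at most $JM_0\le M/4$.

Call slot $i$ *open* if
$$\operatorname{dist}(\varphi_{1,w^i,G},V_i)\ge e^{-(C_1+1)L}\|G\|\quad\text{for all }G.$$
At most $M/4$ slots are not open. Otherwise, choose for each of them a violating $G$ of norm one. The resulting functions outnumber $\dim V$, so some combination of them with largest coefficient of modulus $1$ is orthogonal to $V$. Its norm is at most $Me^{-(C_1+1)L}$, which contradicts Lemma 5.

*An open slot is usually selectable.* Condition on the signals and times before an open slot $i$. Choose an orthonormal basis $E_1,\dots,E_J$ of the projection of $\{\varphi_{1,w^i,G}\}_G$ onto $V_i^\perp$. Let $G_1,\dots,G_J$ be the monomials, and define
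$$\Psi(\zeta_0,\dots,\zeta_d)=\det\Big(\int\varphi_{\sigma,w,G_\alpha}E_\beta\,du\Big)_{\alpha,\beta\le J}.$$
When all $|\zeta_x|\le\sqrt L/2$, we have $\operatorname{Re}\sigma\ge\frac12$. On this polydisc $\Psi$ is holomorphic and bounded by $e^{CL}$. At the bounded real point corresponding to $(1,w^i)$, openness gives $|\Psi|\ge e^{-J(C_1+1)L}$.

Apply Lemma 6 with $b=d^2+d+2$ to $\zeta_0,\dots,\zeta_d$ in turn. At each step, keep the earlier coordinates at their actual values and the later ones at their reference values. We obtain a constant $A'$, independent of $V_i$, with the following property. A typical $a$ in the slot has $|\Psi|\ge e^{-A'L}$ unless some coordinate lies in a union of $L$ intervals of length $L^{-b}$ determined by the earlier coordinates.

The coordinate $\zeta_0$ ranges over a lattice of spacing $k\sqrt L/s$. Given $\zeta_0$, the others range over lattices of spacing $s^{-1/2}$. So at most $CL^{1-b}s^{1+d/2}$ count vectors are exceptional.

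Each value of $t^i$ has probability $O(L^d/s)$. Given $t^i$, the multinomial increment since the start of the slot has point probabilities $O((L^d/s)^{d/2})$. Thus $a^i$ is exceptional with conditional probability $O(1/L)$.

If $a^i$ is typical and not exceptional, the matrix defining $\Psi$ has bounded norm, so its least singular value is at least $ce^{-A'L}$. Since the $E_\beta$ are orthogonal to $V_i$,
$$\operatorname{dist}(\varphi_{\sigma,w,G},V_i)\ge ce^{-A'L}\|G\|\quad\text{for all }G.$$
By (5), the conditions of Definition 2 then hold with $A=A'+1$, provided $c_*$ is small.

*Conclusion.* Call a slot *unlucky* if its counts are not typical, or if it is open and its counts are exceptional. By Chebyshev's inequality and the estimate above, this has probability at most $1/200+O(1/L)\le1/50$. By Markov's inequality, with probability at least $0.9$ at most $M/2$ slots are unlucky. At least $M/4\ge M_0$ slots are then open and not unlucky, so the greedy rule reaches $|I|=M_0$. ∎

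### Proof of Proposition 3

Identify a state with its probability of signal $1$. Let the prior be uniform on $\{1/4,z\}$, where $z\in[3/4,\,3/4+1/n]$, and condition on the state $z$.

With probability $1-o(1)$, the signals of the first half of the rounds have likelihood ratio at most $e^{-2cn}$ for $1/4$ against $z$. Suppose also that at most $\varepsilon n$ rounds fail, for a small constant $\varepsilon$. At the next successful round, the public likelihood ratio is then at most $e^{-2cn}C^{\varepsilon n}\le e^{-cn}$. Scale this round's gain $G(\theta)$ to have coefficient norm one. Its posterior expectation has opposite signs for the two signals, which forces
$$|G(z)|\le Ce^{-cn}.\tag{6}$$

Factoring $G$ shows that (6) holds on a subset of $[0,1]$ of length $O(e^{-cn/k})$. For a fixed seed and report sequence, there are at most $n$ gains. Average over $z$, the seed, and a report sequence drawn independently from the state $3/4$. For some $z$, the probability that some nonzero gain satisfies (6) is $O(n^2e^{-cn/k})$. Fix this $z$.

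In any strict equilibrium, a report sequence with at most $\varepsilon n$ failed rounds has probability at most $5^{k\varepsilon n}$ times its probability as an independent sample from $z$. The latter is at most $4$ times its probability as an independent sample from $3/4$. So at most $\varepsilon n$ rounds fail with probability at most
$$o(1)+O\big(5^{k\varepsilon n}n^2e^{-cn/k}\big),$$
which is $o(1)$ for small $\varepsilon$. The state $z$ has prior probability $1/2$, and each failed round contributes at least $1/5$ dishonest reports in expectation. ∎
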